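# A Short Correctness Proof for the Enumeration of Maximally Frequent Ordered Tree Patterns with Height-constrained Variables

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short, self-contained proof of the theorem of Suzuki et al. (2019) that, under their assumptions on tags, keywords and the wildcard, Algorithm Gen-MFHCOTTP outputs exactly the maximally frequent variable-chain free ordered tag tree patterns with height-constrained variables. The central task is to justify a local maximality test. Below the root of a pattern without variable-chains, at most one variable can precede the first edge or branching vertex. Inspecting two vertices therefore identifies the required test pattern. Our list of test patterns is reconstructed from the text and a figure caption of the original paper, and we also show that any list with the covering property used there must contain it.

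**Keywords:** ordered tree pattern, height-constrained variable, enumeration, maximal frequency, refinement

## 1. Introduction

A tree pattern describes what a collection of ordered trees has in common, and uses variables for the parts in which the trees differ. In a *height-constrained ordered tag tree pattern*, each variable carries two bounds $(i,j)$. It stands for a tree of height at most $j$ whose two points of attachment are at distance at least $i$. A pattern is frequent if it matches a prescribed fraction of the data. A frequent pattern is maximally frequent if no other pattern of the class obtained from it by substitution is frequent.

Suzuki, Miyahara, Shoudai, Uchida, Matsumoto and Kuboyama [9] designed Algorithm Gen-MFHCOTTP to enumerate the maximally frequent patterns in the variable-chain free class. Their main theorem [9, Theorem 2] states that it is correct, under the assumptions on labels recalled in Section 2. The algorithm generates frequent candidates and then tries a list of small replacements on each. One has to explain why these replacements detect every frequent specialization, however large.

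The proof in Ref. [9] examines three global quantities of the pattern substituted for a variable: its height, its minimum size and its number of edges. Each is determined by a separate argument by contradiction. These arguments assert, without constructing them, factorizations through one of ten kinds of test pattern. Three further cases treat edge labels, and the generation of candidates relies on a lemma of Ref. [5].

In this paper, we read the required test pattern directly from the top of the substituted pattern. If that pattern leaves slack in one of the two bounds, we tighten the bound. Otherwise we step past its initial variable, if it has one, and necessarily meet an edge or a branching vertex. What lies below is summarized by its trunk length and height.

For example, suppose that a $(3,5)$-variable is replaced with a $(1,2)$-variable, followed by an edge, followed by any pattern of trunk length 1 and height 2. The test pattern is then the path consisting of a $(1,2)$-variable, a wildcard edge and a $(1,2)$-variable.

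This argument (Lemma 2) constructs the factorization with no induction, no minimum size and no count of edges. The rest of the proof follows from the transitivity of substitution. We assume no lemma of Ref. [5] or Ref. [9]. We also prove that no maximally frequent pattern is lost, a direction that Ref. [9] leaves implicit. The separate complexity results of that paper are not treated here.

The closest earlier work is Ref. [9], with its preliminary version [10] and its predecessor without height constraints [5]. The algorithm, the test patterns and the plan of examining one binding at a time all come from these papers. Shoudai et al. [8] gave the underlying polynomial time matching algorithm. Rightmost expansion is due to Asai et al. [1], Nakano [6] and Zaki [11]. Pruning along a specialization order is standard in data mining [3], and Lemma 2 is a completeness statement of the kind studied for refinement operators [7]. Recent papers address matching for unordered patterns with height constraints [4] and the complexity of mining maximal frequent subtrees of bounded height [2]. We know of no later proof of the theorem considered here.

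Section 2 gives the definitions. Section 3 states the algorithm, proves its correctness and shows that its tests are forced. Section 4 concludes.

## 2. Height-Constrained Ordered Tag Tree Patterns

A *tree* is a finite rooted ordered tree whose edges are labeled with words from a set $\Lambda$. Isomorphic objects are identified throughout.

**Definition 1 (Labels)** Each label $a$ denotes a set $\Lambda_a\subseteq\Lambda$. A word $w$ denotes $\{w\}$. A *keyword* $/k/$, where $k\in\Lambda$, denotes the set of words containing $k$ as a substring. The *wildcard* "?" denotes a given set $\Lambda_?$.

Fix a finite set $Tag$ of words and a finite set $KW$ of keywords, and put $A=\{?\}\cup Tag\cup KW$. We make the three assumptions of Ref. [9]:

1. $Tag\cup\bigcup_{a\in KW}\Lambda_a\subsetneq\Lambda_?\subsetneq\Lambda$.
2. No word of $Tag$ belongs to $\Lambda_a$ for any $a\in KW$.
3. Membership in $\Lambda_?$ is decidable.

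**Definition 2 (Patterns)** A *pattern* is a finite rooted ordered tree structure with at least one *link* from a parent to a child. Each link is either an *edge*, carrying a label, or a *variable*, carrying a pair $(i,j)$ of integers with $1\le i\le j$. We call $i$ and $j$ its lower and upper bounds. Both bounds of an edge are 1. We also allow $j=\infty$, so that a variable without height constraint is the *free variable* $(1,\infty)$.

A *chain* is a downward path of variables in which each inner vertex has exactly one child. A pattern is *chain free* if it has no chain of two variables. Let $\mathcal P$ be the class of chain free patterns with finite bounds and edge labels in $A$. This is the class $\mathcal{OTTP}^h(Tag,KW)$ of Ref. [9].

**Definition 3 (Contexts)** A *context* is a pattern with one marked leaf. Its *trunk* is the path from the root to that leaf. Its *trunk length* is the sum of the lower bounds on the trunk, and its *height* is the largest sum of upper bounds on a path from the root. The *type* of a context $c$ is
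$$\tau(c)=(\text{trunk length of }c,\ \text{height of }c).$$

We regard a single link as a context. The trunk length never exceeds the height, so $\tau(c)$ can itself be regarded as a variable.

**Definition 4 (Substitution)** A context *fits* a variable $(i,j)$ if its trunk length is at least $i$ and its height is at most $j$. It fits an edge labeled $a$ if it is a single edge labeled $b$ with $\Lambda_b\subseteq\Lambda_a$.

If $c$ fits a link $e$ of $t$, we form $t[e:=c]$ by removing $e$ and identifying its upper and lower ends with the root and the marked leaf of $c$. The links at the root of $c$ take the place of $e$ in the sibling order.

We write $t\succeq s$, and call $s$ an *instance* of $t$, if $s$ is obtained by replacing every link of $t$ with a context that fits it. A link may be replaced with itself. When $t$ is a context, its marked leaf stays marked.

Thus $c$ fits $e$ exactly when $e\succeq c$, and $\tau(c)\succeq c$ always holds. As in Procedure 5 and the proof of Theorem 2 in Ref. [9], a keyword may replace the wildcard or a more general keyword.

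**Definition 5 (Maximal frequency)** Fix a nonempty finite set $\mathcal D$ of trees and a real number $0<\sigma\le1$. A pattern $t$ *matches* a tree $T$ if $t\succeq T$. It is *frequent* if it matches at least $\sigma|\mathcal D|$ trees of $\mathcal D$. A frequent $t\in\mathcal P$ is *maximally frequent* if it has no frequent instance in $\mathcal P$ other than itself.

**Lemma 1** The relation $\succeq$ is transitive. In particular, a pattern with a frequent instance is frequent.

*Proof.* Working link by link, it suffices to show that $e\succeq c\succeq c'$ implies $e\succeq c'$ for a link $e$. For an edge, this is the transitivity of inclusion.

For a variable, we compare the types of $c$ and $c'$. The trunk of $c'$ consists of the trunks of the contexts inserted along the trunk of $c$, so the trunk length does not decrease. A path from the root of $c'$ runs through the contexts inserted along a path from the root of $c$. Each contributes at most the upper bound of the link it replaces, so the height does not increase. □

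## 3. Enumeration of Maximally Frequent Patterns

### 3.1 Enumeration Algorithm

For contexts $c$ and $d$, let $c\,d$ be the context obtained by attaching the root of $d$ at the marked leaf of $c$ and keeping the mark of $d$. A single vertex is the identity for this product. We denote it by $0$ and identify it with its type $(0,0)$. Adding pairs componentwise, we have
$$\tau(x\,c)=\tau(x)+\tau(c)\qquad\text{whenever $x$ is a single link or $0$.}\tag{1}$$
For a variable $y=(p,q)$, let $y^L$ (resp. $y^R$) be the context obtained from $y$ by adding a $(1,q)$-variable from the root to a new leftmost (resp. rightmost) leaf.

**Definition 6 (Refinements and tests)** Let $e$ be a link of a pattern in $\mathcal P$. A *refinement* of $e$ is a chain free context $c\ne e$ that fits $e$ and has its edge labels in $A$.

The *tests* for an edge are all its refinements. The tests for a variable $(i,j)$ are the following refinements, where each of $x$ and $y$ is a variable or $0$:

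- **(a)** $(i,j-1)$ and $(i+1,j)$, if $i<j$;
- **(b)** $x\,?\,y$, where $x+(1,1)+y=(i,j)$;
- **(c)** $x\,y^L$ and $x\,y^R$, where $x+y=(i,j)$ and $y\ne0$.

Let $h$ be the largest height of a tree in $\mathcal D$. We now restate the algorithm of Ref. [9]. Steps 1, 2 and 4 are searches that keep a pattern, and continue from it, exactly when it is frequent. The result of Step $n$ is denoted by $\Pi_n$.

**Algorithm Gen-MFHCOTTP**

1. (EnumFreqTP) Starting from one free variable, generate the patterns made of free variables by repeatedly adding a new rightmost leaf.
2. (ReplaceEdge2) In each pattern of $\Pi_1$, take the variables in turn. Keep each one or replace it with an edge labeled in $A$.
3. (MergeVariable) In each pattern of $\Pi_2$, replace every maximal chain of $k\ge1$ free variables with the variable $(k,h)$.
4. (ConstrainVariable) In each pattern of $\Pi_3$, take the variables in turn. Keep each $(i,h)$ or replace it with some $(i,j)$, where $i\le j<h$.
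5. (TestMaximality) Delete $t\in\Pi_4$ if $t[e:=d]$ is frequent for some link $e$ of $t$ and some test $d$ for $e$. Output the remaining patterns.

Step 5 may also try finitely many other refinements, and our proof allows this. The original procedure does so by trying the edge "?" for every variable $(1,j)$, whereas (b) includes it only for $j=1$.

By the assumptions on labels, the tests for edges replace "?" with a tag or keyword, or a keyword with a strictly more specific keyword. These are exactly the edge tests of Ref. [9]. The tests for variables are compared with the original ones in Section 3.3.

The algorithm terminates because a frequent pattern has no more links than the largest tree of $\mathcal D$. Matching is decidable because a tree can be cut into contexts in only finitely many ways.

### 3.2 Correctness of Enumeration Algorithm

**Lemma 2** Every refinement $c$ of a link $e$ is an instance of a test for $e$.

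*Proof.* For an edge, $c$ is itself a test. Let $e=(i,j)$. If $\tau(c)\ne(i,j)$, then $i<j$ and $c$ fits one of the variables in (a). So assume that $\tau(c)=(i,j)$.

If the root of $c$ has just one link and this link is a variable, call it $x$. Otherwise put $x=0$. Write $c=x\,r$. Then $r\ne0$, since $c\ne e$. We look at the root of $r$.

*Case 1: It has one child.* The link to this child is not a variable. This follows from the choice of $x$ if $x=0$, and from chain freeness if $x\neq0$. Hence $c=x\,a\,r'$ for an edge $a$, possibly with $r'=0$. Put $y=\tau(r')$. Then $x\,?\,y\succeq c$, and $x\,?\,y$ belongs to (b) by Eq. (1).

*Case 2: It has several children.* Its leftmost or its rightmost branch does not contain the marked leaf. By symmetry, assume that this is the leftmost one. Put $y=\tau(r)=(p,q)$. That branch, including its top link and with any leaf marked, fits $(1,q)$. The rest of $r$ fits $y$. Hence $x\,y^L\succeq c$, and $x\,y^L$ belongs to (c) by Eq. (1). □

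**Lemma 3** $\Pi_4$ consists of the frequent patterns in $\mathcal P$ whose variables have upper bounds at most $h$.

*Proof.* Every move in Steps 1, 2 and 4 passes from a pattern to one of its instances. This is immediate for Steps 2 and 4. For Step 1, write $f=(1,\infty)$. If the new leaf has a left sibling, replace the variable leading to the nearest one with $f^R$. Otherwise, replace the variable leading to its parent with $f\,f$. By Lemma 1, pruning therefore loses no frequent pattern. In particular, $\Pi_2$ consists of all frequent patterns whose variables are free and whose edge labels are in $A$.

Step 3 does not change which trees of $\mathcal D$ are matched. Indeed, a context inside such a tree has height at most $h$, and it is a product of $k$ contexts exactly when its trunk has at least $k$ edges. Also $k\le h$ for every chain merged, since a frequent pattern matches some tree of $\mathcal D$. Thus all members of $\Pi_3$ and $\Pi_4$ have the stated properties.

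Conversely, let $t$ have these properties. Raise the upper bounds of its variables to $h$, obtaining a frequent pattern $t'$. Expand each variable $(k,h)$ of $t'$ into a chain of $k$ free variables. By the preceding paragraph the result is frequent, so it lies in $\Pi_2$. These chains are maximal because $t'$ is chain free. Hence Step 3 produces $t'$, from which Step 4 reaches $t$. □

**Theorem 1 (Theorem 2 of Ref. [9])** For all $\mathcal D$, $\sigma$, $Tag$ and $KW$ as in Section 2, Algorithm Gen-MFHCOTTP outputs exactly the maximally frequent patterns in $\mathcal P$.

*Proof.* Suppose that a frequent pattern in $\mathcal P$ has a variable $(i,j)$ with $j>h$. The pattern matches a tree of $\mathcal D$, so $i\le h$. Lowering $j$ to $h$ gives a different instance in $\mathcal P$ that matches the same trees of $\mathcal D$. By Lemma 3, every maximally frequent pattern therefore lies in $\Pi_4$. It remains to show that Step 5 deletes $t\in\Pi_4$ exactly when $t$ is not maximally frequent.

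Suppose that $t$ has a frequent instance $s\ne t$ in $\mathcal P$. In forming $s$, some link $e$ is replaced with a context $c\ne e$. As a part of $s$, this context is chain free and has its edge labels in $A$. Lemma 2 gives a test $d$ for $e$ with $d\succeq c$. Then $t[e:=d]\succeq s$, so $t[e:=d]$ is frequent by Lemma 1, and $t$ is deleted.

Conversely, suppose that $t$ is deleted. Then $s=t[e:=d]$ is frequent for some refinement $d$ of a link $e$. We have $s\ne t$, since either links were added or exactly one link was changed. As $t$ and $d$ are chain free, the middle vertex of a chain of two variables in $s$ could only be an end of $e$. But then $e$ would be a variable, and that vertex would already be the middle of such a chain in $t$. Hence $s\in\mathcal P$, and $t$ is not maximally frequent. □

### 3.3 Comparison with the Original Test Patterns

This subsection is not used in the proof above. Reference [9] specifies its test patterns $T_0,\dots,T_9$ by a drawing, its Fig. 4, which was absent from the copy available to us. We reconstructed Definition 6 from the caption of that figure and from the way the patterns are used in the algorithm and the proof. Up to the numbering within each row, the correspondence is as follows.

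| Ref. [9] | Definition 6 |
|---|---|
| $T_1,T_2$ | (a) |
| $T_3,T_4$ | (c) with $x=0$ |
| $T_5,T_6$ | (c) with $x\ne0$ |
| $T_0(\text{"?"}),T_7,T_8$ | (b) with $x=0$ or $y=0$ |
| $T_9$ | (b) with $x\ne0$ and $y\ne0$ |

The equations in (b) and (c) are those of the caption. Moreover, the proof in Ref. [9] rests on the covering property that every refinement of a variable factors through a listed pattern. This property forces the list to contain ours, and Theorem 1 holds for every finite list of refinements that does.

**Proposition 1** Let $F$ be a set of refinements of a variable $e=(i,j)$. If every refinement of $e$ is an instance of a member of $F$, then $F$ contains all the tests (a)–(c).

*Proof.* We first show that $d'\succeq d$ implies $d'=d$ for tests $d,d'$. The tests in (b) and (c) have type $(i,j)$, so the only test that fits a variable in (a) is that variable itself. Now let $d'$ be in (b) or (c). Substitution preserves edges, branching vertices and the side of the trunk on which a branch lies. So $d$ has the same form as $d'$, and their parameters satisfy $x'\succeq x$ and $y'\succeq y$. Since $x'+y'=x+y$, we obtain $x'=x$ and $y'=y$.

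Given a test $d$, choose $c\in F$ with $c\succeq d$. Lemma 2 gives a test $d'\succeq c$. Then $d'=d$, so $d\succeq c\succeq d$. Neither substitution can add a link, and two links that fit each other are equal when their edge labels, if any, are in $A$. Hence $d=c\in F$. □

## 4. Conclusions

We have proved the correctness of Algorithm Gen-MFHCOTTP from the definitions, under the assumptions of Ref. [9]. Its maximality test works because a chain free refinement of a variable either tightens a bound, or shows an edge or a branching vertex after at most one variable. These three possibilities give the three families of tests, and Eq. (1) gives their parameters.
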